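\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Rh}{\hat R}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\jet}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Conditions for the Equivalence of Deterministic and Stochastic Signal Models in Source Enumeration and Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deterministic and stochastic signal models of array processing are often treated as interchangeable. We bound the total variation distance between them for $d$ sources, $L>d$ sensors and $n\ge L$ snapshots in white Gaussian noise. For the sample eigenvalues within a relative distance $O(\sqrt{L/n})$ of the noise floor, the distance is $O(dL/n)$. For the sample noise subspace it is $O(d\sqrt{L/n})$. The bounds are non-asymptotic and uniform over source powers, source correlations and array geometries. Both orders are attained in the worst case: the first when the eigenvalue window is a large enough multiple of $\sqrt{L/n}$ and at most one, the second when $2\le d\le L/2$. For $d\le L/2$, the error probabilities of the minimum description length (MDL) enumerator agree to within $O(dL\log n/n)$. For one source, we find the exact asymptotic size of the largest gap between the two probabilities that MDL prefers order zero to order one. The gap vanishes if and only if $L\log n=o(n)$.
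\end{abstract}

\section{Introduction and Preliminaries}

The number of sources seen by an array is commonly estimated by MDL \cite{wax}, and their directions by a subspace method such as MUSIC or ESPRIT. Performance is calculated under one of two models. The waveforms are Gaussian in the stochastic model and are fixed sequences in the deterministic model. Results derived for one are routinely applied to the other. We ask when this is legitimate.

For direction finding, the known answer is asymptotic. If the array and the signal-to-noise ratio (SNR) are fixed and the sample size grows, many estimators have the same limit law in both models \cite{stoica,ottersten,cardoso}. These results linearize the estimator, so they do not reach the threshold region, where a source is comparable with the fluctuations of the noise. For large arrays and sources of fixed number and strength, the outlying eigenvalues and their eigenvector overlaps have the same first-order limits in both models \cite{paul,bgn}. This does not compare error probabilities.

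For enumeration, the probability of missed detection is approximated in \cite{wang,fishler,haddadi,nadler}. Our starting point is the work of Haddadi \emph{et al.} \cite{haddadi}. They found that the mean and variance of a weak signal eigenvalue nearly agree in the two models when $L\ll n$, and concluded that MDL performs about equally well in both. That argument treats an isolated eigenvalue and has no error bound. The nearest total variation result we know concerns a noiseless problem: a rescaled $p\times q$ block of a Haar orthogonal matrix of order $n$ is asymptotically Gaussian when $pq=o(n)$, and this order is sharp \cite{jiang}.

Here we compare the whole lower part of the sample spectrum, with and without its eigenvectors. No eigenvalue separation is assumed, and weak sources may coexist with arbitrarily strong ones. Enumeration and localization turn out to have different thresholds. The lower eigenvalues are equivalent when $dL=o(n)$, and the noise subspaces when $d^2L=o(n)$. In the ranges given in Theorem~\ref{th:lower}, neither condition can be relaxed.

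Let $1\le d<L\le n$. The $L\times n$ data matrix is
\begin{equation}
X=AP^{1/2}Z+V,
\end{equation}
where $A$ is the $L\times d$ steering matrix, $P$ is the source covariance, and $Z$ is the $d\times n$ matrix of normalized waveforms. The noise $V$ is independent of $Z$ and has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries. We choose units so that $\sigma^2=1$, and put
\[
B=AP^{1/2},\qquad G=ZZ^\HH/n .
\]
In the \emph{deterministic} model, $Z$ is fixed and $G=I$. In the \emph{stochastic} model, $Z$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. In both, $\Rh=XX^\HH/n$ has mean $BB^\HH+I$. Its eigenvalues are $l_1>\dots>l_L$, with unit eigenvectors $w_j$. For a statistic $T$, let $\DD(T)$ be the total variation distance between its laws in the two models.

Let $a_k$ and $g_k$ be the arithmetic and geometric means of $l_{k+1},\dots,l_L$. The estimate $\hat d$ minimizes
\begin{equation}\label{eq:mdl}
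\Lambda(k)=n(L-k)\log(a_k/g_k)+\tfrac12k(2L-k)\,\nu,\qquad 0\le k<L .
\end{equation}
MDL has $\nu=\log n$, and Akaike's criterion has $\nu=2$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm. Matrix spaces are regarded as real Euclidean spaces. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Statistical Properties of the Lower Spectrum}

\subsection{Sensitivity to the Waveforms}

Let $\VV=[N,W]$ be an $L\times n$ matrix with i.i.d.\ $\mathcal{CN}(0,1/n)$ entries, where $N$ has $d$ columns. Denote by $P_B$ the law of
\begin{equation}\label{eq:rep}
\Rh=YY^\HH+M,\qquad Y=B+N,\qquad M=WW^\HH .
\end{equation}
The noise is invariant under unitary mixing of the snapshots. Hence, given $Z$, the sample covariance has law $P_{BG^{1/2}}$, and the two models differ only through the fluctuation of $G$. The full matrix $\Rh$ can detect this fluctuation: an isolated population eigenvalue $\lambda$ gives asymptotic variance $\lambda^2/n$ in one model and $(2\lambda-1)/n$ in the other \cite{haddadi}. The lower spectrum is much less sensitive.

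Let $\mathcal F_1(t)$ be the class of bounded measurable real functions of $\sum_{l_j\le1+t}l_jw_jw_j^\HH$. Let $\mathcal F_2(t)$ be the subclass that depends only on the eigenvalues $l_j\le 1+t$.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ with the following property. Let $n\ge C_0L$, $\sqrt{L/n}\le t\le1$, $\kappa\in\{1,2\}$ and $\varphi\in\mathcal F_\kappa(t)$. Put $h(B)=\int\varphi\,dP_B$, and $u(E)=h(B+BE)$ for $E\in\mathbb C^{d\times d}$. Then, for every $B$,
\begin{equation}\label{eq:key}
\|u'(0)\|_F\le C\sqrt{nt^\kappa}\,\|\varphi\|_{L^2(P_B)},\qquad
\|u''(0)\|_F\le C\,nt^\kappa\,\|\varphi\|_{L^2(P_B)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

At the smallest $t$, the effective sample size $nt^\kappa$ is $L$ for the eigenvalues and $\sqrt{nL}$ for the eigenpairs. The Hessian is bounded in Frobenius norm, which is what gives the sharp dependence on $d$ below.

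\subsection{Distance Between the Signal Models}

For $0\le\tau\le1$, retain the indices
\[
\mathcal J=\{j:\ l_j\le(1+\tau)\max(1,l_{d+1})\},
\]
and define
\begin{equation}
\ell_\tau=(l_j)_{j\in\mathcal J},\qquad
\Rh_\tau=\sum_{j\in\mathcal J}l_jw_jw_j^\HH,\qquad
\varepsilon=\tau+\sqrt{L/n}.
\end{equation}
Every $j>d$ is retained, so $\Rh_\tau$ determines the noise projector $\hat\Pi=\sum_{j>d}w_jw_j^\HH$.

\begin{theorem}\label{th:upper}
For all $1\le d<L\le n$, all $0\le\tau\le1$ and all $B$,
\begin{equation}\label{eq:upper}
\DD(\ell_\tau)\le C\,d\,\varepsilon^2,\qquad \DD(\Rh_\tau)\le C\,d\,\varepsilon .
\end{equation}
If the stochastic model is replaced by any law of $Z$ with $\EE G=I$, then \eqref{eq:upper} holds with the factor $d$ replaced by $1+n\EE\|G-I\|_F^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The last statement allows non-Gaussian and temporally dependent waveforms. For independent snapshots whose entries have fourth moments at most $K$, the factor is at most $1+Kd^2$.

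\begin{theorem}\label{th:lower}
There are absolute constants $C_1$ and $n_0$ such that the following hold for $n\ge n_0$ and $d<L\le n$.

(a) If $2\le d\le L/2$ and $0\le\tau\le1$, then
\[
\sup_B\DD(\hat\Pi)\ge c\min\{1,d\sqrt{L/n}\},\qquad
\sup_B\DD(\Rh_\tau)\ge c\min\{1,d\varepsilon\}.
\]

(b) If $C_1\sqrt{L/n}\le\tau\le1$, then $\sup_B\DD(\ell_\tau)\ge c\min\{1,d\varepsilon^2\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

These distances depend on $B$ only through its singular values. The same suprema are therefore obtained by varying $P$ for any fixed $A$ of full column rank.

For $2\le d\le L/2$, the noise subspace is thus asymptotically equivalent in the two models, uniformly in the sources, if and only if $d^2L=o(n)$. The obstruction is a mixture of very strong sources and sources too weak to be detected. For $\tau=C_1\sqrt{L/n}\le1$, the corresponding condition for $\ell_\tau$ is $dL=o(n)$.

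\section{Probability of Missed Detection}

\subsection{Several Sources}

The criterion \eqref{eq:mdl} involves all the eigenvalues, but its minimizer is determined by the lower ones.

\begin{corollary}\label{cor:mdl}
Let $d\le L/2$ and $\nu\ge1/2$. For every $B$,
\[
\DD(\hat d)\le C\,\frac{dL\nu}{n},\qquad
\DD\Big(\hat d,\ \sum_{j>\hat d}l_jw_jw_j^\HH\Big)\le C\,d\sqrt{\frac{L\nu}{n}} .
\]
\end{corollary}
\begin{IEEEproof}
As in \cite{wang,haddadi}, with $m=L-k+1\ge2$,
\begin{equation}\label{eq:incr}
\Lambda(k-1)-\Lambda(k)=n\log Q_k(l_k/a_k)-(L-k+\tfrac12)\nu,\qquad
Q_k(x)=\frac1x\Big(1+\frac{x-1}{m}\Big)^m .
\end{equation}
For $x\ge1$,
\begin{equation}\label{eq:Q}
\tfrac14(1-1/x)^2\le\log\frac{(1+x)^2}{4x}\le\log Q_k(x)\le\tfrac12(x-1)^2 .
\end{equation}
Put $\tau=8\sqrt{L\nu/n}$. We may assume $\tau\le1$. If $\hat d=k-1<d$, then $\Lambda(k-1)\le\Lambda(k)$, and so $1-a_k/l_k\le\tau/4$. At least half of the terms in $a_k$ are at most $l_{d+1}$. Hence $1-l_{d+1}/l_k\le\tau/2$, which gives $l_k\le(1+\tau)l_{d+1}$.

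Thus every $j>\hat d$ is retained, that is, $\hat d\ge L-|\mathcal J|$. For $k\ge L-|\mathcal J|$, the value $\Lambda(k)$ is a function of $\ell_\tau$. The two statistics are therefore functions of $\ell_\tau$ and $\Rh_\tau$, respectively, and Theorem~\ref{th:upper} applies.
\end{IEEEproof}

The first bound covers the probabilities of missed detection, false alarm and correct enumeration. The second covers every event concerning MDL followed by an estimator based on the noise subspace, including resolution failures and outliers.

\subsection{One Source}

Let $d=1$ and $\nu=\log n$. Following \cite{haddadi}, define the probability of missed detection as $p_{m1}=\Pr\{\Lambda(0)<\Lambda(1)\}$. By \eqref{eq:incr}, it equals $\Pr\{l_1<T_{1x}a_1\}$, where $T_{1x}>1$ solves
\[
\log Q_1(T_{1x})=T_1,\qquad T_1=\frac{(2L-1)\log n}{2n}.
\]
With $\Phi$ the standard normal distribution function, put
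\[
\Psi(\varrho)=\max_{v\in\mathbb R}\big\{\Phi\big(v/\sqrt{1-\varrho}\big)-\Phi(v)\big\},\qquad 0\le\varrho<1 .
\]

\begin{theorem}\label{th:one}
Let $d=1$ and $n\to\infty$, with $2\le L\le n$ depending arbitrarily on $n$. Then
\begin{equation}\label{eq:one}
\sup_B\big|p_{m1}^{\rm det}-p_{m1}^{\rm sto}\big|
=(1+o(1))\,\Psi\Big(\big(1-\tfrac1L\big)\big(1-\tfrac1{T_{1x}}\big)^2\Big).
\end{equation}
This is asymptotic to $T_1/\sqrt{2\pi e}$ if $T_1\to0$, and tends to $1/2$ if $T_1\to\infty$. It tends to zero if and only if $L\log n=o(n)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

So the conclusion of \cite{haddadi} is correct for a fixed array, but $L\ll n$ is not sufficient. If $L\sim n/\sqrt{\log n}$, there is an SNR at which the two probabilities differ by almost $1/2$.

\section{Conclusion}

We obtained SNR-uniform, finite-sample bounds on the distance between the two signal models, with matching lower bounds in the stated ranges. The governing quantities are $dL/n$ for the lower eigenvalues, $d^2L/n$ for the noise subspace, and $L\log n/n$ for MDL with one source. The noise was assumed white and Gaussian throughout. Estimators that use the strong eigenvalues themselves, such as weighted subspace fitting, are not covered.

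\appendices

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We replace a change of the signal by a change of the noise that has the same effect on $\varphi$, and then integrate by parts. This device is familiar from Malliavin calculus \cite{fournie}. The task is to find a replacement that stays small however large $B$ is.

We use the Daleckii--Krein formula for derivatives of matrix functions \cite[Ch.~V]{bhatia}, and the Gaussian matrix bound \cite{vershynin}
\begin{equation}\label{eq:gauss}
\Pr\{\|N\|+\|M-I\|>y\}\le Ce^{-cn\min(y,y^2)},\qquad y\ge C\sqrt{L/n}.
\end{equation}
For fixed $p$ and large $C_0$, the moment $\EE\|M^{-1}\|^p$ is bounded. Indeed, $\|M^{-1}\|>2$ has probability at most $Ce^{-cn}$, and each diagonal entry of $M^{-1}$ is $n$ divided by a gamma variable of shape $n-d-L+1$.

\subsection{The Replacement}

Let $\omega$ be smooth and nondecreasing, with $\omega(x)=x$ for $x\le1+3t/2$ and $\omega$ constant on $[1+2t,\infty)$. Then $\varphi=\varphi_0(\omega(\Rh))$, where $\varphi_0$ is unitarily invariant if $\kappa=2$. At fixed $B$, each derivative of $h$ is the expectation of $\varphi$ times a polynomial in $N$. Both sides of \eqref{eq:key} are thus continuous in $\varphi\in L^2(P_B)$, and we may assume that $\varphi_0$ is smooth with compact support.

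Fix a smooth function $\chi_0$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Put $\chi=\chi_0((\Rh-I)/t)$. For any Hermitian $\Delta$, the derivative of $\varphi$ with respect to $\Rh$ vanishes in the direction
\begin{equation}\label{eq:null}
(I-\chi)\Delta(I-\chi)\quad(\kappa=1),\qquad\qquad \Delta-\chi\Delta\chi\quad(\kappa=2).
\end{equation}
For $\kappa=1$, this holds because the divided differences of $\omega$ vanish above $1+2t$. For $\kappa=2$, the gradient of $\varphi$ is a combination of the $w_jw_j^\HH$ with $l_j\le1+2t$.

Let $U=\chi Y/\sqrt t$ and $\tilde E=E+E^\HH$. Define a direction for $\VV=[N,W]$ by
\begin{equation}\label{eq:eta}
\eta_E=\begin{cases}
\big[-NE+\sqrt t\,U\tilde E,\ \ -\tfrac t2U\tilde EU^\HH M^{-1}W\big],&\kappa=1,\\[3pt]
\big[-NE,\ \ \tfrac t2U\tilde EU^\HH M^{-1}W\big],&\kappa=2.
\end{cases}
\end{equation}
Put $\Delta=Y\tilde EY^\HH$ and $\Delta_0=NEY^\HH+YE^\HH N^\HH$. Moving $B$ along $BE$ changes $\Rh$ at rate $\Delta-\Delta_0$. Moving $\VV$ along $\eta_E$ changes it at rate $\chi\Delta+\Delta\chi-\chi\Delta\chi-\Delta_0$ if $\kappa=1$, and at rate $\chi\Delta\chi-\Delta_0$ if $\kappa=2$. The differences are the directions \eqref{eq:null}. Therefore
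\[
D_E\varphi=\langle\nabla\varphi,\eta_E\rangle ,
\]
where $D_E$ differentiates in $B$ along $BE$, and $\nabla$ is the gradient in $\VV$.

Write $\partial_x$ for the derivative in $\VV$ along $x$. The operator $D_{E'}$ commutes with $\nabla$, and $D_{E'}D_Eh=u''(0)[E,E']+u'(0)[E'E]$. Applying the last identity twice gives
\begin{align}
u'(0)[E]&=\EE\langle\nabla\varphi,\eta_E\rangle,\label{eq:first}\\
u''(0)[E,E']&=\EE\big\{\nabla^2\varphi[\eta_E,\eta_{E'}]+\langle\nabla\varphi,\zeta(E,E')\rangle\big\},\label{eq:second}
\end{align}
where $\zeta(E,E')=\partial_{\eta_E}\eta_{E'}+D_{E'}\eta_E-\eta_{E'E}$.

\subsection{A Bound That Does Not Depend on the Signal}

Consider a smooth two-parameter family
\[
(s_1,s_2)\mapsto\big(B\Gamma,\ N(s_1,s_2),\ W(s_1,s_2)\big),\qquad \Gamma=I+s_1E_0,\quad\|E_0\|\le1 .
\]
For a matrix function $F$ of the family, let $\jet F$ be the sum of the operator norms of $F$, $\partial_{s_1}F$, $\partial_{s_2}F$ and $\partial_{s_1}\partial_{s_2}F$ at the origin. By the product rule, $\jet{FF'}\le\jet F\jet{F'}$. Put $r=t^{\kappa/2}$, so that $t\le r\le\sqrt t$. We claim that, for any number $\xi\ge1$,
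\begin{equation}\label{eq:claim}
\jet N\le\xi r,\quad \jet{M-I}\le\xi t\qquad\Longrightarrow\qquad \jet U\le C\xi^C .
\end{equation}

To prove this, write $Y=Y_*\Gamma$ with $Y_*=B+N\Gamma^{-1}$, and set
\[
K=\frac{M-I}{t}+2\xi I,\qquad
J=\Big(K+\frac{YY^\HH}{t}\Big)^{-1},\qquad
\mathcal K=\begin{bmatrix}K&Y_*/\sqrt t\\ Y_*^\HH/\sqrt t&-(\Gamma\Gamma^\HH)^{-1}\end{bmatrix}.
\]
The upper blocks of $\mathcal K^{-1}$ are $J$ and $JY\Gamma^\HH/\sqrt t$. At the origin, its lower right block is $Y^\HH JY/t-I$. Since $K\ge I$ there, each block has norm at most one. The derivatives of $\mathcal K$ do not involve $B$ and are bounded by $C\xi$. Differentiating the inverse gives $\jet J+\jet{JY/\sqrt t}\le C\xi^C$.

Now $U=f(J)JY/\sqrt t$, where $f(y)=y^{-1}\chi_0(y^{-1}-2\xi)$ on $(0,2]$. This function vanishes for $y\le1/(2\xi+4)$. It extends to a function supported in $[0,3]$ whose first four derivatives are bounded by $C\xi^C$. Duhamel's formula gives $\jet{e^{ivJ}}\le(1+|v|\jet J)^2$. Fourier inversion then gives $\jet{f(J)}\le C\xi^C$, which proves \eqref{eq:claim}.

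Let $\VV',\VV''$ be independent copies of $\VV$. Write $O_*(y)$ for a quantity bounded by $y$ times a random variable that does not depend on $B,E,E'$ and has bounded moments up to a fixed, sufficiently high order. We apply \eqref{eq:claim} and \eqref{eq:eta} to three families.

\emph{Family 1:} $E_0=0$, with noise $\VV+s_1\VV'+s_2\VV''$. Apply \eqref{eq:gauss} to the three noise matrices stacked vertically. This bounds cross products such as $W'W''^{\HH}$, and gives $\jet N+\jet{M-I}=O_*(t)$ and $\jet W+\jet{M^{-1}}=O_*(1)$. Hence the linear map $E\mapsto\eta_E$, and its derivatives $\partial_{\VV'}$ and $\partial_{\VV'}\partial_{\VV''}$, have norm $O_*(r)$. Their $W$-blocks have norm $O_*(t)$. Each term of \eqref{eq:eta} is a matrix product containing $E$ or $E^\HH$ once. So these bounds hold from Frobenius norm to Frobenius norm, and also from operator norm to operator norm.

\emph{Family 2:} $E_0=E'/\|E'\|$, with noise $\VV_2=\VV+s_2\VV''$. This shows that $D_{E'}\eta_E$ and its derivative $\partial_{\VV''}$ have Frobenius norm $O_*(r)\|E'\|\|E\|_F$. Family 1 gives the same bound for $\eta_{E'E}$.

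\emph{Family 3:} $E_0=0$, with noise $\VV_2+s_1\eta_E(\VV_2)/\|E\|$. The operator norm bounds of Family 1 give $\jet N=O_*(r)$, $\jet{M-I}=O_*(t)$ and $\jet W+\jet{M^{-1}}=O_*(1)$. Hence $\partial_{\eta_E}\eta_{E'}$ and its derivative $\partial_{\VV''}$ have Frobenius norm $O_*(r)\|E\|\|E'\|_F$.

\subsection{Integration by Parts}

For a smooth field $\mathcal U$ of tensors of order $j\in\{1,2\}$, Gaussian integration by parts and the dimension-free Meyer inequality \cite[Sec.~2.5]{nourdin} give
\begin{equation}\label{eq:meyer}
|\EE\langle\nabla^j\varphi,\mathcal U\rangle|\le Cn^{j/2}\|\varphi\|_2\Big(\sum_{i=0}^j\EE\|\mathcal U^{(i)}\|_F^2\Big)^{1/2}.
\end{equation}
Here $\mathcal U^{(0)}=\mathcal U$, $\mathcal U^{(1)}=\partial_{\VV'}\mathcal U$ and $\mathcal U^{(2)}=\partial_{\VV'}\partial_{\VV''}\mathcal U$. To apply this to our fields, first replace $M^{-1}$ by $(M+\delta I)^{-1}$ in \eqref{eq:eta}. The fields are then smooth, have derivatives of polynomial growth, and obey the same bounds. Then let $\delta\downarrow0$ by dominated convergence.

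Equations \eqref{eq:first} and \eqref{eq:meyer} give $\|u'(0)\|_F\le C\sqrt n\,r\|\varphi\|_2$. For the Hessian, let $(e_a)$ be a real orthonormal basis of $\mathbb C^{d\times d}$, and let $\TT$ be an operator on this space with $\|\TT\|_F=1$. It suffices to bound $\sum_au''(0)[e_a,\TT e_a]$.

Viewed as an operator, the tensor $\sum_a\eta_{e_a}\otimes\eta_{\TT e_a}$ is $\eta\TT^*\eta^*$. By Family 1, it and its two derivatives have Frobenius norm $O_*(r^2)$. Its contribution in \eqref{eq:second} is at most $Cnr^2\|\varphi\|_2$.

For a bilinear map $b$ and a standard Gaussian element $g$ of $\mathbb C^{d\times d}$,
\[
\sum_ab(e_a,\TT e_a)=\EE\, b(g,\TT g)=\EE\, b(\TT^*g,g).
\]
For each of the three terms of $\zeta$, choose the form that puts $g$ in the argument measured in operator norm. We have $\EE\|g\|^2\le Cd$ and $\EE\|\TT g\|_F^2=\EE\|\TT^*g\|_F^2=1$. Hence $\sum_a\zeta(e_a,\TT e_a)$ and its derivative are $O_*(r\sqrt d)$, and they contribute at most $Cr\sqrt{nd}\,\|\varphi\|_2$. Since $d\le L\le nr^2$, this is at most $Cnr^2\|\varphi\|_2$. The lemma follows.

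\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

\subsection{Interpolation}

Suppose that $n\ge C_0L$ and $d^2\le cn$. Put $\Xi_0=G^{1/2}-I$. From $G-I=2\Xi_0+\Xi_0^2$ we get
\begin{equation}\label{eq:xi}
\|\Xi_0\|_F\le\|G-I\|_F,\qquad \EE\Xi_0=-\tfrac12\EE\Xi_0^2 .
\end{equation}
In the stochastic model, $\EE\|G-I\|_F^2=d^2/n$, and $\EE\Xi_0$ is a multiple of $I$ by unitary invariance. The map $Z\mapsto(ZZ^\HH)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm \cite{araki}. So $\Xi_0$ is an $n^{-1/2}$-Lipschitz function of a real standard Gaussian vector $\gamma$.

Let $\Xi$ be the projection of $\Xi_0$ onto the Frobenius ball of radius $1/2$. It has the same Lipschitz bound. Gaussian concentration and \eqref{eq:xi} give
\[
\Pr\{\Xi\ne\Xi_0\}\le e^{-cn},\qquad \|\EE\Xi\|_F\le Cd^{3/2}/n .
\]
The Gaussian covariance identity (see \cite{chatterjee}) gives, for smooth $f$,
\[
\EE[f(\Xi)(\Xi-\EE\Xi)]=\EE[\TT\nabla f(\Xi)],\qquad
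\TT=\int_0^1\EE_{\gamma'}\,\Xi'\big(y\gamma+\sqrt{1-y^2}\,\gamma'\big)\,\Xi'(\gamma)^*\,dy ,
\]
where $\gamma'$ is an independent copy of $\gamma$. The operator $\TT$ acts on the $d^2$-dimensional space of Hermitian matrices and has $\|\TT\|\le1/n$. Hence $\|\TT\|_F\le d/n$.

Put $B_s=B(I+s\Xi)$. Let $\PP_s$ be the mixture of the laws $P_{B_s}$ over $\Xi$, with expectation $\EE_s$. Then $\PP_0$ is the deterministic law, and $\PP_1$ is within $e^{-cn}$ of the stochastic law. With $(e_a)$ an orthonormal basis of the Hermitian matrices,
\begin{equation}\label{eq:interp}
\frac{d}{ds}\EE_s\varphi=\EE\Big\{h'(B_s)[B\,\EE\Xi]+s\sum_ah''(B_s)[Be_a,B\,\TT e_a]\Big\}.
\end{equation}
We have $Be=B_s(I+s\Xi)^{-1}e$ and $\|(I+s\Xi)^{-1}\|\le2$. Apply Lemma~\ref{lem:key} at $B_s$, and use $d\le nt^\kappa$ in the first term. For $\varphi\in\mathcal F_\kappa(t)$ this yields
\begin{equation}\label{eq:L2}
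|\EE_1\varphi-\EE_0\varphi|\le C\,d\,t^\kappa\sup_{0\le s\le1}(\EE_s\varphi^2)^{1/2}.
\end{equation}

\subsection{The Random Cutoff}

Let $|\varphi|\le1$ be a function of $\Rh_\tau$ if $\kappa=1$, or of $\ell_\tau$ if $\kappa=2$. We may assume $d\varepsilon^\kappa\le c$, since otherwise \eqref{eq:upper} is trivial. This implies the two conditions above.

Put $b=(1+\tau)\max(1,l_{d+1})-1$ and $t_j=2^j\varepsilon$. Let $j_*$ be the last index with $t_j\le1$. Define $\varphi_0=\varphi\mathbf 1\{b\le t_0\}$ and $\varphi_j=\varphi\mathbf 1\{t_{j-1}<b\le t_j\}$ for $1\le j\le j_*$. The eigenvalues up to $1+t_j$ determine whether $b\le t_j$, and in that case they determine $b$ and $\mathcal J$. Thus $\varphi_j\in\mathcal F_\kappa(t_j)$.

By \eqref{eq:rep} and Weyl's inequality, $l_{d+1}\le\|M\|$ for every signal. For $j\ge1$, the event $b>t_j$ therefore implies $\|M\|>1+t_j/4$. By \eqref{eq:gauss} and $nt_j^2\ge4^j$, we have $\int\varphi_j^2\,dP_B\le Ce^{-c4^j}$ and $P_B\{b>t_{j_*}\}\le Ce^{-cn}$ for all $B$. Summing \eqref{eq:L2} gives
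\begin{equation}\label{eq:sum}
|\EE^{\rm sto}\varphi-\EE^{\rm det}\varphi|\le Cd\varepsilon^\kappa\sum_{j\ge0}4^j\min\Big\{e^{-c4^j},\ \sup_s\EE_s\varphi^2\Big\}^{1/2}+Ce^{-cn}.
\end{equation}
Since $e^{-cn}\le C\varepsilon^2$, this proves \eqref{eq:upper}.

\subsection{General Waveforms}

We may assume $\varepsilon\le c$. For $\varphi\in\mathcal F_\kappa(t)$, put $\mu=\sup_B\|\varphi\|_{L^2(P_B)}$. Then
\[
|u(E)-u(0)-u'(0)[E]|\le C\mu\,nt^\kappa\|E\|_F^2\qquad\text{for all }E .
\]
For $\|E\|_F\le1/2$, this follows from Taylor's formula and the lemma at the points $B(I+sE)$. For larger $E$, it follows from $|u|\le\mu$, the gradient bound and $nt^\kappa\ge1$. Take $E=\Xi_0$ and use \eqref{eq:xi}, which needs only $\EE G=I$. We obtain $|\EE u(\Xi_0)-u(0)|\le C\mu\,nt^\kappa\,\EE\|G-I\|_F^2$. Summing over the same pieces $\varphi_j$ completes the proof.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

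We use the Gaussian Poincar\'e inequality $\|f-\EE f\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p$ for $p\ge2$ \cite{pisier}.

\subsection{The Noise Subspace}

We treat two cases:
\begin{itemize}
\item[(i)] $\Pi=\hat\Pi$ and $\theta=c_0\sqrt{L/n}$, with $c_0$ small;
\item[(ii)] $\tau\ge C\sqrt{L/n}$, $\Pi$ is the projector onto the range of $\Rh_\tau$, and $\theta=\tau/4$.
\end{itemize}
In both cases $\Pi$ is a function of $\Rh_\tau$, so it suffices to prove $\sup_B\DD(\Pi)\ge c\min\{1,d\theta\}$. Put $k=\min\{\lfloor d/2\rfloor,\lceil1/\theta\rceil\}$. Then $\min\{1,d\theta/3\}\le k\theta\le2$. Take $B=\diag(bI_k,\sqrt\theta I_k)$, padded with zeros, and let $b\to\infty$.

Let $Z_1$ be the first $k$ rows of $Z$, and $X_2$ the last $L-k$ rows of $X$. Put
\[
G_1=Z_1Z_1^\HH/n,\qquad H=X_2Z_1^\HH G_1^{-1}/n,\qquad R'=X_2X_2^\HH/n-HG_1H^\HH .
\]
Partition $\Rh$ after its first $k$ rows and columns. Its $L-k$ smallest eigenvalues stay bounded. Their eigenvectors $(w',w'')$ satisfy $w'=-(\Rh_{11}-lI)^{-1}\Rh_{12}w''$. Hence $(l,w'')$ tends to an eigenpair of $R'$, and $bw'\to-H^\HH w''$. Almost surely,
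\[
(\Pi_{22},\,b\,\Pi_{21})\to(\Pi',\,-\Pi'H),
\]
where $\Pi'$ is the corresponding spectral projector of $R'$, of rank at least $L-d\ge k$. By lower semicontinuity of total variation, it suffices to separate the two laws of this limit.

Let $\Pi_w$ project onto the $k$ coordinates of the weak sources. Choose, as a measurable function of $\Pi'$, a matrix $\Omega$ with $k$ orthonormal columns whose span lies in the range of $\Pi'$ and contains the range of $\Pi'\Pi_w$. Then $S=\Omega^\HH\Pi_w\Omega$ satisfies $0\le S\le I$ and $\tr S=\tr\Pi'\Pi_w$.

In the stochastic model, $nR'$ is Wishart with $n-k$ degrees of freedom and covariance $\Sigma=I+\theta\Pi_w$. We claim that in this model
\begin{equation}\label{eq:hidden}
\EE\tr S\ge k/4 .
\end{equation}
In case (ii), the Gaussian bound \eqref{eq:gauss} gives $\|R'\|\le1+\tau$, and hence $\Pi'=I$, with probability at least $1/2$. In case (i), compare with $\theta=0$. Then $\Pi'$ is uniformly distributed, and $\tr\Pi'\Pi_w$ has mean $k(L-d)/(L-k)\ge k/2$. It is a $2\sqrt k$-Lipschitz function of a Haar unitary matrix of order $L-k$, so it is sub-Gaussian with variance parameter $Ck/L$ \cite[Ch.~5]{meckes}. The relative entropy of the law of $R'$ with respect to its law at $\theta=0$ is $(n-k)k(\theta-\log(1+\theta))\le nk\theta^2/2$. By the transportation lemma \cite[Ch.~4]{blm}, the mean moves by at most $Ck\theta\sqrt{n/L}=Cc_0k$. This proves \eqref{eq:hidden} for small $c_0$.

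Consider $F=n\|\Omega^\HH H\|_F^2$, a function of $(\Pi',\Pi'H)$. The matrices $H$ and $R'$ use orthogonal sets of snapshot directions. In the deterministic model the rows of $Z$ are orthogonal, so $\sqrt nH$ is standard complex Gaussian and independent of $R'$. In the stochastic model, this Gaussian matrix is multiplied by $\Sigma^{1/2}$ on the left and by an independent $G_1^{-1/2}$ on the right. Thus $F$ is distributed as
\[
F_{\rm det}=\tr g^\HH g,\qquad F_{\rm sto}=\tr\big(g^\HH(I+\theta S)g\,G_1^{-1}\big),
\]
where $g$ is a $k\times k$ standard complex Gaussian matrix, and $g,S,G_1$ are independent.

Let $f(x)=\arctan((x-k^2)/k)$ and $y=k^{-2}\tr g^\HH Sg$. Since $\EE G_1^{-1}=\frac n{n-k}I$, the mean of $F_{\rm sto}$ given $(g,S)$ is at least $F_{\rm det}+\theta k^2y$. Since $k\le n/4$, the third moment of $\|G_1^{-1}\|$ is bounded. The Poincar\'e inequality then bounds the expected conditional variance by $Ck^3/n$. As $f$ is increasing and $|f''|\le k^{-2}$,
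\[
\EE f(F_{\rm sto})\ge\EE f(F_{\rm det}+\theta k^2y)-Ck/n .
\]
We have $\EE y\ge1/4$ and $\EE y^2\le2$, so $\Pr\{y\ge1/8\}\ge c$ by the Paley--Zygmund inequality. The variable $F_{\rm det}$ has mean and variance $k^2$. By Chebyshev's inequality, $y\ge1/8$ and $|F_{\rm det}-k^2|\le Ck$ hold together with probability at least $c$. Therefore
\[
\EE f(F_{\rm sto})-\EE f(F_{\rm det})\ge ck\theta-Ck/n .
\]
Since $n\theta\ge c\sqrt n$ and $f$ is bounded, part (a) follows for large $n_0$.

\subsection{The Eigenvalues}

Put $\theta=\tau/4$ and $k=\min\{d,\lceil\theta^{-2}\rceil\}$. Then $k\theta^2\le2$ and $k^2/n\le C/C_1^2$. Take $k$ sources with $B=\sqrt\theta\,[I_k,0]^{\rm T}$, and give the others zero power. Let $\Pi$ project onto the first $k$ coordinates. We use the laws $\PP_s$ of Appendix~\ref{app:upper} with $k$ in place of $d$. We first fix a small $\delta>0$, and then take $C_1$ large in terms of $\delta$. The constants $c,C$ below depend on neither.

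Fix a smooth function $0\le\beta_0\le1$, equal to one on $[1/2,2]$ and supported in $[1/3,3]$. Put $\beta(x)=\beta_0((x-1)/\theta)$ and
\[
m=\frac{\EE_0\tr\Pi\Rh\beta(\Rh)}{\EE_0\tr\Pi\beta(\Rh)},\qquad
\psi(x)=(x-m)\beta(x),\qquad f=\psi^2,\qquad F=\tr f(\Rh).
\]
Then $m\in[1+\theta/3,1+3\theta]$, so $|\psi|\le C\theta$, $|\psi'|\le C$ and $|f''|\le C$. The statistic $F$ measures the spread of the signal eigenvalues. It belongs to $\mathcal F_2(\tau)$ and is a function of $\ell_\tau$.

Let $\mathcal G$ be the event that $\|N\|+\|M-I\|\le\delta\theta$ and $\|\Xi\|_F\le\delta$. Its complement has probability at most $Ce^{-c\delta^2n\theta^2}$. On $\mathcal G$, we have $\|Y-B\|\le2\delta\sqrt\theta$ and $\|\Rh-I-\theta\Pi\|\le C\delta\theta$ for every $s$. So the top $k$ eigenvalues are within $C\delta\theta$ of $1+\theta$, their projector is within $C\delta$ of $\Pi$, and the other eigenvalues are within $C\delta\theta$ of $1$.

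\emph{Fluctuations.} Under $\PP_0$, unitary invariance and the choice of $m$ give $\EE_0\Pi\psi(\Rh)\Pi=0$. The matrix function $\psi$ is $C$-Lipschitz in Frobenius norm. By the Poincar\'e inequality, each of the $k^2$ entries of $\Pi\psi(\Rh)\Pi$ has $L^8$ norm at most $C/\sqrt n$. On $\mathcal G$, we have $\sqrt F\le2\|\Pi\psi(\Rh)\Pi\|_F$. Off $\mathcal G$, we have $\sqrt F\le C\theta\sqrt L\le Cn\theta^2/\sqrt n$, which contributes at most $1/\sqrt n$ to the $L^8$ norm for large $C_1$. Hence
\begin{equation}\label{eq:rootF}
\|\sqrt F\|_8\le Ck/\sqrt n .
\end{equation}
This also holds under every $\PP_s$, because replacing $B$ by $B_s$ changes $\Rh$ by at most $C(1+\|N\|)\|\Xi\|_F$ in Frobenius norm.

By \eqref{eq:rootF} and the location of the eigenvalues on $\mathcal G$, we get $|m-1-\theta|\le C\delta\theta+C\sqrt{k/n}\le C\delta\theta$. Since $\|f'(\Rh)\|_F\le C\sqrt F$, a second use of the Poincar\'e inequality gives
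\begin{equation}\label{eq:F4}
\|F-\EE_sF\|_{L^4(\PP_s)}\le Ck/n .
\end{equation}

\emph{The mean.} For Hermitian $e$, put $\Delta=BeY^\HH+YeB^\HH$. The second derivative of $F$, as $Y$ moves along $Be$, is
\[
\sum_{i,j}\frac{f'(l_i)-f'(l_j)}{l_i-l_j}\,|w_i^\HH\Delta w_j|^2+2\tr\big(f'(\Rh)Be^2B^\HH\big),
\]
with $f''(l_i)$ as the quotient when $i=j$. On $\mathcal G$, the quotient is $2$ if $i,j\le k$, is $0$ if $i,j>k$, and is $O(\delta)$ otherwise. Also $\|f'(\Rh)\|\le C\delta\theta$ and $\|\Delta-2BeB^\HH\|_F\le C\delta\theta\|e\|_F$ there. So the second derivative is $(8+O(\delta))\theta^2\|e\|_F^2$ on $\mathcal G$. Everywhere, its absolute value is at most $C\theta(\theta+\|N\|^2)\|e\|_F^2$.

Insert this in \eqref{eq:interp}. The nuclear norm of $\TT$ is at most $k^2/n$. By \eqref{eq:rootF}, the first term of \eqref{eq:interp} is at most $C(k/\sqrt n)\,\theta k^{3/2}/n\le\delta k^2\theta^2/n$ in absolute value. Thus
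\[
\frac d{ds}\EE_sF=8s\theta^2\,\EE\tr\TT+O(\delta k^2\theta^2/n).
\]
The covariance identity gives $\EE\tr\TT=\EE\|\Xi-\EE\Xi\|_F^2$. This lies between $ck^2/n$ and $k^2/n$, because $\|G-I\|_F\le\frac52\|\Xi\|_F$ when $\Xi=\Xi_0$, and $\|\EE\Xi\|_F^2\le Ck^3/n^2$. Put $\tilde F=n(F-\EE_0F)/k$. For small $\delta$, using \eqref{eq:F4} and $k\theta^2\le2$,
\[
\EE_1\tilde F-\EE_0\tilde F\ge ck\theta^2,\qquad \sup_s\EE_s\tilde F^4\le C .
\]

\emph{A bounded test.} By \eqref{eq:L2}, the part $\tilde F\mathbf 1\{|\tilde F|>b\}$ contributes at most $Ck\theta^2/b$ to this difference. For a large constant $b$, the means of the bounded statistic $\tilde F\mathbf 1\{|\tilde F|\le b\}$ therefore differ by at least $ck\theta^2$. Hence $\DD(\ell_\tau)\ge ck\theta^2-e^{-cn}$. Since $k\theta^2\ge\min\{1,d\theta^2\}\ge1/n$, part (b) follows.

\section{Proof of Theorem \ref{th:one}}\label{app:one}

Write $x=T_{1x}=1+\theta_*$ and $\alpha=L/n$. By \eqref{eq:Q}, $\theta_*^2\ge\alpha\log n$. So $\sqrt\alpha$ and $x/\sqrt n$ are both $o(\theta_*)$. Also $x\le CL$. For $T_1\le1$ this follows from \eqref{eq:Q}. Otherwise $L\ge n/\log n$, and $Q_1(L+1)=2^L/(L+1)>e^{T_1}$ for large $n$. By passing to subsequences, we may assume that $\theta_*$ converges in $[0,\infty]$.

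\subsection{Reduction to One Variable}

Take $B=(\sqrt\theta,0,\dots,0)^{\rm T}$, and put $\lambda=1+\theta$ and $\rho=\theta/\lambda$. Rotate the snapshots so that the first row of $X$ lies along the first axis. Then
\[
\Rh=\begin{bmatrix}\sqrt a\\ g\end{bmatrix}\begin{bmatrix}\sqrt a\\ g\end{bmatrix}^\HH+\diag(0,R').
\]
Here $a,g,R'$ are independent, $g\sim\mathcal{CN}(0,I_{L-1}/n)$, and $nR'$ is white Wishart with $n-1$ degrees of freedom. Only the law of $a$ depends on $\theta$ and on the model.

A miss occurs when $l_1<z$, where $z=x\tr\Rh/(x+L-1)$. Put $\gamma(z)=g^\HH R'(zI-R')^{-1}g$. By a Schur complement, $l_1<z$ means that $z>\|R'\|$ and $a+\|g\|^2+\gamma(z)<z$. Eliminating $a$, the last inequality becomes
\begin{equation}\label{eq:miss}
z+\frac{x\gamma(z)}{L-1}<\frac{x\tr R'}{L-1}=x\Big(1-\frac1n+\frac{\zeta}{\sqrt{n(L-1)}}\Big),
\end{equation}
where $\zeta$ is asymptotically standard normal. The left side is convex for $z>\|R'\|$, and $z$ is an increasing affine function of $a$. So the miss event is $a_-<a<a_+$, with $a_\pm$ depending only on $(g,R')$.

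We show that, for some constants $m_n=x+o(\theta_*)$,
\begin{equation}\label{eq:aplus}
a_+=m_n+\frac{x\zeta}{\sqrt{n(L-1)}}+o_P(x/\sqrt n).
\end{equation}
With probability tending to one, $\|R'\|\le y_0=\min\{5,1+\theta_*/4\}$. Uniformly in $z\ge1+\theta_*/2$, we then have $\gamma(z)=O_P(\alpha/\theta_*)=o_P(\theta_*)$ and $\gamma'(z)=O_P(\alpha/\theta_*^2)=o_P(1)$. The upper endpoint in \eqref{eq:miss} is thus $z_+=x+o_P(\theta_*)$.

Let $z_0$ be a median of $z_+$. Let $q(y)=y/(z_0-y)$ on $[0,y_0]$, continued as a constant beyond $y_0$. Then $|q|\le C/\theta_*$ and $|q'|\le Cx/\theta_*^2$. Conditioning on $R'$ and using the Poincar\'e inequality,
\[
\operatorname{Var}\big(g^\HH q(R')g\big)\le\frac{CL}{n^2\theta_*^2}+\frac{CLx^2}{n^3\theta_*^4}=o(x^2/n).
\]
So $\gamma(z_0)$ is constant up to $o_P(x/\sqrt n)$. Equality in \eqref{eq:miss} gives
\[
(1+o_P(1))(z_+-z_0)=b_n+\frac{x\zeta}{\sqrt{n(L-1)}}+o_P(x/\sqrt n)
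\]
with deterministic $b_n$. Since $z_0$ is a median, $b_n=O(x/\sqrt n)$. Now $a_+=z_+-\|g\|^2-\gamma(z_+)$, and $\operatorname{Var}\|g\|^2\le\alpha/n=o(x^2/n)$. This proves \eqref{eq:aplus}.

For the lower endpoint, set $a=a_*=1-\min\{\theta_*,1\}/4$. Then $l_1\le1+O_P(\sqrt\alpha)$ and $a_1\ge a_*-O_P(n^{-1/2})$, while $xa_*\ge1+\theta_*/2$. So $a_-<a_*$ with probability tending to one.

\subsection{Comparison of the Two Laws}

Put $v=\sqrt n(a/\lambda-1)$. Define $v_\pm$ and $v_n$ in the same way from $a_\pm$ and $m_n$. Then $v_-\to-\infty$ in probability, uniformly in $\theta$. In the deterministic model, $v$ has characteristic function
\[
\phi_\rho(y)=\omega^{-n}\exp\{iy\sqrt n(\rho/\omega-1)\},\qquad \omega=1-iy(1-\rho)/\sqrt n .
\]
In the stochastic model, its characteristic function is $\phi_0$. Direct calculation gives $\partial_\rho\phi_\rho=\rho y^2\phi_\rho/\omega^2$ and $|\phi_\rho|\le|\omega|^{-n}$. Also $\phi_\rho(y)\to e^{-(1-\rho^2)y^2/2}$, uniformly in $\rho$. Integrate in $\rho$ and apply Fourier inversion with dominated convergence. The difference of the two distribution functions is then
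\begin{equation}\label{eq:Drho}
\Delta_\rho(v)=\Phi\big(v/\sqrt{1-\rho^2}\big)-\Phi(v)+o(\rho^2),
\end{equation}
uniformly in $v$ and in $\rho$ bounded away from one. By independence,
\[
p_{m1}^{\rm det}-p_{m1}^{\rm sto}=\EE[\Delta_\rho(v_+)-\Delta_\rho(v_-)].
\]
Put $\rho_*=\theta_*/x$. The right side of \eqref{eq:one} is of order $\rho_*^2$. We evaluate the difference along an arbitrary sequence of values of $\theta$, passing to subsequences as needed.

\emph{Case 1: $\theta\ge2\theta_*$.} Here $a=\lambda(1+O_P(n^{-1/2}))$ in both models and, uniformly in $s$, under $\PP_s$. By \eqref{eq:aplus}, all the miss probabilities tend to zero. If $\theta_*\not\to0$, their difference is $o(\rho_*^2)$. If $\theta_*\to0$, the miss event is determined by $\ell_\tau$ with $\tau=\theta_*$, because $a_1\le l_2$. Then \eqref{eq:sum} shows that the difference is again $o(\rho_*^2)$.

\emph{Case 2: $\theta<2\theta_*$ and $\theta_*$ is bounded.} Divided by $\rho^2$, the main term of \eqref{eq:Drho} is uniformly bounded and Lipschitz, and it vanishes uniformly as $|v|\to\infty$. If $|v_n|\to\infty$, the difference is therefore $o(\rho_*^2)$. If $v_n$ is bounded, then $\lambda=x+o(\theta_*)$, so $\rho\sim\rho_*$ and $v_+=v_n+\zeta/\sqrt{L-1}+o_P(1)$. Averaging \eqref{eq:Drho} gives
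\[
p_{m1}^{\rm det}-p_{m1}^{\rm sto}
=\Phi\bigg(\frac{v_n}{\sqrt{L/(L-1)-\rho_*^2}}\bigg)-\Phi\bigg(\frac{v_n}{\sqrt{L/(L-1)}}\bigg)+o(\rho_*^2).
\]
Every bounded sequence $v_n$ is obtained by a choice of $\theta$. The largest absolute value of the main term is $\Psi((1-1/L)\rho_*^2)$.

\emph{Case 3: $\theta<2\theta_*$ and $\theta_*\to\infty$.} Now $T_1\to\infty$, so $L\to\infty$ and $v_+=v_n+o_P(1+|v_n|)$. The variable $v$ is tight in both models, so the difference vanishes if $|v_n|\to\infty$. If $v_n$ is bounded, then $\rho\to1$. In that case $v\to0$ in probability in the deterministic model, while $v$ is asymptotically standard normal in the stochastic model. The gap is at most $1/2+o(1)$, and it tends to $1-\Phi(v_0)$ when $v_n\to v_0>0$. Its supremum therefore tends to $1/2=\Psi(1-)$.

This proves \eqref{eq:one}. By \eqref{eq:Q}, $\theta_*$ tends to zero or to infinity exactly when $T_1$ does. If $T_1\to0$, expanding $\log Q_1$ gives $(1-1/L)\rho_*^2\sim2T_1$. Finally, $\Psi(\varrho)\sim\varrho/(2\sqrt{2\pi e})$ as $\varrho\to0$. The remaining statements follow.

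\end{document}
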